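# The Exact Learning Rate of the Sparse Double Ramp Reject Option Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst case learning rate of the sparse double ramp SVM (SDR-SVM) of Shah and Manwani. They assume that the approximation error is at most $c_\beta\lambda^\beta$ and bound the excess risk by $O(N^{-\beta/(4\beta+2)})$. For the same classifier and under the same assumption, we prove the rate $(\sqrt{\log N}/N)^{\beta/(\beta+1)}$ for $\beta<1$ and $N^{-1/2}$ for $\beta=1$. We show that these rates are exact, including the logarithm, however the regularization parameter is chosen. We also show that the minimax rate over all learning rules is $N^{-\beta/(\beta+1)}$. Under a low noise condition we derive faster rates, which are minimax optimal up to logarithms. The upper bounds hold for every bounded Mercer kernel, with no capacity assumption.

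## 1 Introduction

When a wrong prediction is expensive, it can be better to make none. A reject option classifier may decline to label an example at a fixed cost $d\in(0,1/2)$, while a mistake costs $1$.

Let $(x,y)$ have distribution $\mathcal D$ on $\mathcal X\times\{+1,-1\}$, where $\mathcal X$ is a subset of a Euclidean space, and let $\eta(x)=\Pr(y=1\mid x)$. A function $f$ and a width $\rho$ define the classifier that predicts $+1$ if $f(x)>\rho$, predicts $-1$ if $f(x)<-\rho$, and rejects otherwise. Its loss is
$$L_d(yf(x),\rho)=\mathbb I\{yf(x)<-\rho\}+d\,\mathbb I\{|f(x)|\le\rho\}.$$
The expected loss is smallest for the rule $f_d^*$ that equals $+1$ where $\eta>1-d$, equals $-1$ where $\eta<d$, and equals $0$ (reject) elsewhere (Chow 1970). We write $\mathcal E_d(f,\rho)$ for the excess risk over this rule.

Learning methods replace $L_d$ by a surrogate. Bartlett and Wegkamp (2008) use a generalized hinge loss. Wegkamp (2007) and Wegkamp and Yuan (2011) combine it with an $l_1$ penalty over a fixed dictionary, and obtain fast rates under coherence or restricted eigenvalue conditions. Manwani et al. (2015) introduce the non-convex double ramp loss. Shah and Manwani (2019) minimize that loss with an $l_1$ penalty over kernel expansions on the training points, which gives SDR-SVM. Their main result (Theorem 6 there) is that, under Assumption 1 below and with probability at least $1-\delta$,
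$$\mathcal E_d\le\tilde c\,\sqrt{\log(4/\delta)}\;N^{-\beta/(4\beta+2)}.\tag{1}$$
The hypothesis set of SDR-SVM depends on the sample, and the sign of each coefficient is tied to a noisy label. The theory for convex losses on a fixed function space, such as that of Schölpple, Liu and Steinwart (2026), does not cover it.

The proof of (1) follows Wu and Zhou (2005) and Huang, Shi and Suykens (2014), who treat linear programming SVMs with the hinge loss and the ramp loss. It uses an $l_2$ regularized solution as a stepping stone and bounds its coefficients through the KKT conditions. Balcan, Blum and Srebro (2008) use the SVM dual in a similar way. This approach loses accuracy in two places. The coefficient bound involves the whole risk of the stepping stone, which does not vanish when labels are noisy. Also, an $l_1$ ball of radius $B$ is treated as a Hilbert ball of radius $B$, which gives a sample error of order $B/\sqrt N$.

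### 1.1 Our Contributions

- We construct a stepping stone whose coefficients are controlled by the *excess* risk and respect the sign constraints.
- We show that the sample error on the $l_1$ ball is of order $(B\sqrt{\log N}/N)^{1/2}$ for every bounded kernel.
- We deduce that SDR-SVM has rate $(\sqrt{\log N}/N)^{\beta/(\beta+1)}$. The exponent is more than twice that of (1) for every $\beta$. For $\beta=1$ we improve $N^{-1/6}$ to $N^{-1/2}$.
- We prove that no learning rule has a better exponent, and that for $\beta<1$ no tuning of SDR-SVM removes the logarithm. An additional quadratic penalty does remove it.
- Under a noise condition with exponent $q$, we obtain the optimal exponent $\beta(q+1)/(q+1+\beta)$.

Section 2 describes the classifier, Section 3 gives the results, and Section 4 concludes. The longer proofs are in the appendices.

## 2 The Learning Approach

Let $\pi(z)=\max(-1,\min(1,z))$, applied to vectors coordinatewise. The bound (1) concerns the double ramp loss with slope parameter $\mu=1$, and we keep this choice. The loss can then be written as
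$$L_{dr}(z,\rho)=1-d\,\pi(z-\rho)-(1-d)\,\pi(z+\rho),\qquad\rho\ge1.$$
Let $\mathcal E_{dr}(f,\rho)$ be its expectation at $z=yf(x)$, minus the infimum of this expectation over measurable $f$ and $\rho\ge1$. Since $0\le L_{dr}\le2$, we have $\mathcal E_{dr}\le2$.

### 2.1 Sparse Double Ramp SVM (SDR-SVM)

Let $S=\{(x_i,y_i)\}_{i=1}^N$ be an i.i.d. sample with $N\ge3$. We write $P$ for expectation under $\mathcal D$ and $P_N$ for the average over $S$. Let $\mathcal K$ be a bounded Mercer kernel with RKHS $\mathcal H_{\mathcal K}$. A parameter $\Theta=(\alpha,b,\rho)$ is *feasible* if $\alpha\in[0,\infty)^N$, $b\in\mathbb R$ and $\rho\ge1$. It defines
$$h=\sum_{i=1}^N\alpha_iy_i\mathcal K(x_i,\cdot),\qquad f=h+b,\qquad\Omega(\Theta)=\sum_{i=1}^N\alpha_i.$$
SDR-SVM is any global minimizer, over feasible $\Theta$, of
$$J(\Theta)=\lambda\Omega(\Theta)+\frac1N\sum_{i=1}^NL_{dr}(y_if(x_i),\rho).\tag{2}$$
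A minimizer exists because $J$ is nonnegative and piecewise linear with finitely many pieces. The approximation error is
$$\mathcal A(\lambda)=\inf_{h\in\mathcal H_{\mathcal K},\,b\in\mathbb R,\,\rho\ge1}\Big\{\frac\lambda2\|h\|_{\mathcal K}^2+\mathcal E_{dr}(h+b,\rho)\Big\}.$$

Dividing $\mathcal K$ and $\lambda$ by the same number changes neither the classifier nor the approximation error. We therefore assume $\mathcal K(x,x)\le1$, so that $\|h\|_\infty\le\|h\|_{\mathcal K}\le\Omega(\Theta)$. The letter $C$ denotes an absolute constant that may change from line to line.

## 3 Analysis

### 3.1 Excess Risk Bound

A reject option classifier answers two binary questions: whether $\eta$ is above $1-d$, and whether it is above $d$. We index them by $j\in\{+1,-1\}$, abbreviated $\pm$, with thresholds $\theta_+=1-d$ and $\theta_-=d$. The correct answers $s_j(x)\in\{\pm1\}$ and the answers $r_j(x)\in\{\pm1\}$ of $(f,\rho)$ are given by
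$$s_+=1\iff\eta>1-d,\qquad s_-=1\iff\eta\ge d,$$
$$r_+=1\iff f>\rho,\qquad r_-=1\iff f\ge-\rho.$$
With $\bar y=(1+y)/2$, put
$$w_j=|\eta-\theta_j|,\qquad a_j=(\bar y-\theta_j)s_j,\qquad g_j=1-s_j\,\pi(f-j\rho).$$
Then $|a_j|\le1$, $\mathbb E[a_j\mid x]=w_j$ and $0\le g_j\le2$. Define $\ell_{f,\rho}=\sum_ja_jg_j$.

The next proposition restates known facts in this notation. The formula for $\mathcal E_d$ goes back to Herbei and Wegkamp (2006), and the inequality is Theorem 3 of Shah and Manwani.

**Proposition 1.** *The difference $L_{dr}(yf(x),\rho)-\ell_{f,\rho}(x,y)$ does not depend on $(f,\rho)$, and*
$$\mathcal E_d(f,\rho)=\sum_jP\big(w_j\mathbb I\{r_j\ne s_j\}\big)\le\sum_jP(w_jg_j)=P\ell_{f,\rho}=\mathcal E_{dr}(f,\rho).$$

*Proof.* Since $\pi$ is odd, checking $y=\pm1$ gives
$$L_{dr}(yf(x),\rho)=1-\sum_j(\bar y-\theta_j)\,\pi(f(x)-j\rho)=1-\sum_ja_j+\ell_{f,\rho}.\tag{3}$$
The mean $P\ell_{f,\rho}=\sum_jP(w_jg_j)$ is nonnegative and vanishes at $(2f_d^*,1)$, so it equals $\mathcal E_{dr}$. The conditional risk under $L_d$ is $\eta-\sum_j(\eta-\theta_j)\mathbb I\{r_j=1\}$, which gives the formula for $\mathcal E_d$. Finally, $r_j\ne s_j$ implies $g_j\ge1$. ∎

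### 3.2 A Stepping Stone with Small Coefficients

The excess loss $\ell$ takes both signs. We introduce a nonnegative loss with the same mean:
$$\tilde a_j(x,y)=\frac{w_j(x)\,\mathbb I\{y=s_j(x)\}}{\Pr(y=s_j(x)\mid x)},\qquad\tilde\ell_{f,\rho}=\sum_j\tilde a_jg_j.$$
The denominator is at least $d$. When $y=s_j(x)$, the weight equals $(\eta-\theta_j)/\eta$ if $s_j=1$, and $(\theta_j-\eta)/(1-\eta)$ if $s_j=-1$. Hence $0\le\tilde a_j\le1$. Also $\mathbb E[\tilde a_j\mid x]=w_j$, so
$$0\le\tilde\ell_{f,\rho}\le4,\qquad P\tilde\ell_{f,\rho}=\mathcal E_{dr}(f,\rho).$$
This loss depends on $\eta$ and is used only in the analysis. It ignores an example for question $j$ unless the label is the correct answer. This is why the following construction satisfies the sign constraints.

**Proposition 2.** *Let $\lambda>0$, $h_0\in\mathcal H_{\mathcal K}$, $b_0\in\mathbb R$, $\rho_0\ge1$, and $T=\frac\lambda2\|h_0\|_{\mathcal K}^2+P_N\tilde\ell_{h_0+b_0,\rho_0}$. For every sample there is a feasible $\tilde\Theta$, with kernel expansion $\tilde h$, such that*
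$$P_N\tilde\ell_{\tilde\Theta}+\lambda\Omega(\tilde\Theta)\le2T,\qquad\lambda\|\tilde h\|_{\mathcal K}^2\le2T.$$

The proof is in Appendix A.

### 3.3 Error Decomposition for SDR-SVM

For feasible $\Theta$, let $F(\Theta)=\mathcal E_{dr}(\Theta)+\lambda\Omega(\Theta)$ and
$$\Delta(\Theta)=\max\big\{|P_N\ell_\Theta-\mathcal E_{dr}(\Theta)|,\;|P_N\tilde\ell_\Theta-\mathcal E_{dr}(\Theta)|\big\}.$$
Our sample error is $\mathcal S(N,\lambda)=\sup_\Theta\{\Delta(\Theta)-\frac12F(\Theta)\}$, where the supremum is over feasible $\Theta$.

**Theorem 3.** *Let $\lambda>0$, $t\ge1$ and $\zeta\ge0$. With probability at least $1-e^{-t}$, every feasible $\hat\Theta$ with $J(\hat\Theta)\le\min J+\zeta$ satisfies*
$$F(\hat\Theta)\le24\mathcal A(\lambda)+10\mathcal S(N,\lambda)+72t/N+2\zeta.$$
*If $\Omega$ is replaced by $\Omega+\|h\|_{\mathcal K}^2$ in $J$, $F$ and $\mathcal S$, the same holds with $24$ and $72$ doubled.*

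*Proof.* Fix $(h_0,b_0,\rho_0)$ attaining $\mathcal A(\lambda)$ within $1/N$, and write $\tilde\ell_0$ for its loss $\tilde\ell$. We have $Pe^{\tilde\ell_0/4}\le1+P\tilde\ell_0/2$. By the Chernoff bound, $P_N\tilde\ell_0\le2P\tilde\ell_0+4t/N$ with probability at least $1-e^{-t}$. On this event $T\le2\mathcal A(\lambda)+6t/N$.

For every feasible $\Theta$, both $P_N\ell_\Theta+\lambda\Omega$ and $P_N\tilde\ell_\Theta+\lambda\Omega$ lie in $[\frac12F-\mathcal S,\frac32F+\mathcal S]$. The first differs from $J$ by a constant. Comparing $\hat\Theta$ with the $\tilde\Theta$ of Proposition 2 therefore gives
$$F(\hat\Theta)\le3F(\tilde\Theta)+4\mathcal S+2\zeta.$$
The second is at most $2T$ at $\tilde\Theta$, so $F(\tilde\Theta)\le4T+2\mathcal S$. This proves the first claim. With the enlarged penalty, Proposition 2 gives $4T$ in place of $2T$. ∎

### 3.4 Bounding the Sample Error

For $v\in\mathbb R^n$, let $\|v\|_2^2=\frac1n\sum_iv_i^2$. Let $\mathcal N_2$ and $\mathcal N_\infty$ denote covering numbers in this norm and in the maximum norm, with arbitrary centers.

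**Proposition 4.** *Let $n\ge3$ and $B\ge1$. Let $G$ be a positive semidefinite $n\times n$ matrix with diagonal entries at most $1$, and let $\mathcal F=\{\pi(G\gamma+b\mathbf 1):\sum_i|\gamma_i|\le B,\ b\in\mathbb R\}$. Then*

(a) $\log\mathcal N_2(\mathcal F,\varepsilon)\le CB\sqrt{\log n}\;\varepsilon^{-1}\log(3/\varepsilon)$ *for* $0<\varepsilon\le1$;

(b) $\log\mathcal N_\infty(\mathcal F,\varepsilon)\le CB\,\varepsilon^{-1}\log^2n$ *for* $1/n\le\varepsilon\le1$.

These bounds are linear in $B$, whereas the usual bounds for $l_1$ balls and Hilbert balls are quadratic. The proof, in Appendix B, splits $G$ into a low rank part and a remainder with small columns. The first is covered by counting dimensions, and the second by Maurey's sampling argument (Pisier 1981). The spectrum of the design matrix was used to bound the entropy of such expansions by Smola et al. (1999). Here we need only the spectral decay implied by the bounded diagonal.

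**Proposition 5.** *Let $t\ge1$ and $u\in(0,1]$. Each of the following holds with probability at least $1-e^{-t}$, simultaneously for all feasible $\Theta$:*

(a) $\displaystyle\Delta(\Theta)\le C\sqrt{\frac{(1+\Omega(\Theta))\sqrt{\log N}+t}{N}}$;

(b) $\displaystyle\Delta(\Theta)\le u\,P(g_++g_-)+C\,\frac{(1+\Omega(\Theta))\log^3N+t}{uN}$;

(c) $\displaystyle\Delta(\Theta)\le C\sqrt{\frac{\|h\|_{\mathcal K}^2+t}{N}}$.

The proof is in Appendix C. No bound on $b$ or $\rho$ is required.

### 3.5 Generalization Error of SDR-SVM

We use the assumption under which (1) was obtained.

**Assumption 1.** For some $\beta\in(0,1]$ and $c_\beta>0$, we have $\mathcal A(\lambda)\le c_\beta\lambda^\beta$ for all $\lambda>0$.

**Theorem 6 (Main result).** *Let Assumption 1 hold and let $\delta\in(0,1)$. In each case below, with probability at least $1-\delta$, every global minimizer $\hat\Theta$ satisfies*
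$$\mathcal E_d(\hat\Theta)\le\mathcal E_{dr}(\hat\Theta)\le C(1+c_\beta)\,\varepsilon_N+C\sqrt{\frac{\log(4/\delta)}N}.$$

(i) *For SDR-SVM with $\lambda=(\sqrt{\log N}/N)^{1/(\beta+1)}$, this holds with*
$$\varepsilon_N=\Big(\frac{\sqrt{\log N}}N\Big)^{\beta/(\beta+1)}.$$

(ii) *For SDR-SVM with $\beta=1$ and $\lambda=C_0N^{-1/2}$, where $C_0$ is a suitable absolute constant, it holds with $\varepsilon_N=N^{-1/2}$.*

(iii) *For the objective $J+\lambda\|h\|_{\mathcal K}^2$ with $\lambda=N^{-1/(\beta+1)}$, it holds with $\varepsilon_N=N^{-\beta/(\beta+1)}$.*

The rate improves when $\eta$ is rarely close to the two thresholds. The following version of Tsybakov's condition is standard for the reject option (Herbei and Wegkamp 2006; Wegkamp and Yuan 2011). It is vacuous for $q=0$ and $c_q=1$.

**Assumption 2.** For some $q\in[0,\infty)$ and $c_q\ge1$, we have $\Pr(w_j(x)\le v)\le c_qv^q$ for all $v>0$ and both $j$.

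**Theorem 7.** *Let Assumptions 1 and 2 hold, let $\delta\in(0,1)$, and take $\lambda=(\log^3N/N)^{(q+1)/(q+1+\beta)}$. With probability at least $1-\delta$, every SDR-SVM solution satisfies*
$$\mathcal E_d(\hat\Theta)\le\mathcal E_{dr}(\hat\Theta)\le\tilde c\,\log(4/\delta)\Big(\frac{\log^3N}N\Big)^{\frac{\beta(q+1)}{q+1+\beta}},$$
*where $\tilde c$ depends only on $c_\beta$, $q$ and $c_q$.*

Both theorems are proved in Appendix D. Since $\lambda$ does not depend on $\delta$, the same rates hold in expectation.

### 3.6 Lower Bounds

The exponents above are optimal among all learning rules, even for the Gaussian kernel.

**Theorem 8.** *Let $\mathcal X=\mathbb R$ and $\mathcal K(x,x')=e^{-(x-x')^2}$. Let $\beta\in(0,1]$, $q\ge0$, $c_\beta\ge4$ and $c_q\ge(1/2-d)^{-q}$. For every $N$ and every rule that maps samples to reject option classifiers, there is a distribution satisfying Assumptions 1 and 2 on which*
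$$\mathbb E\,\mathcal E_d\ge c\,N^{-\frac{\beta(q+1)}{q+1+\beta}},$$
*where $c>0$ depends only on $d$ and $q$.*

Taking $q=0$ and using Theorem 6(iii), we see that the minimax rate under Assumption 1 is $N^{-\beta/(\beta+1)}$. SDR-SVM attains it when $\beta=1$. For $\beta<1$, the extra logarithm in Theorem 6(i) is unavoidable for SDR-SVM.

**Theorem 9.** *There is a nonnegative kernel on $\mathcal X=\mathbb N$, with $\mathcal K(x,x)=1$, that has the following property. For every $\beta\in(0,1)$ and $d\in(0,1/2)$, there are $c>0$ and distributions $\mathcal D_N$ satisfying Assumption 1 with $c_\beta=1$ such that, with probability tending to one over $S\sim\mathcal D_N^N$,*
$$\mathcal E_d(\hat\Theta)\ge c\Big(\frac{\sqrt{\log N}}N\Big)^{\beta/(\beta+1)}$$
*simultaneously for all $\lambda>0$ and all minimizers $\hat\Theta$ of (2).*

In particular, the bound applies when $\lambda$ is chosen by cross-validation or with knowledge of the distribution. The proofs are in Appendices E and F.

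## 4 Conclusions

Under Assumption 1, the worst case rate of optimally tuned SDR-SVM is $(\sqrt{\log N}/N)^{\beta/(\beta+1)}$ for $\beta<1$ and $N^{-1/2}$ for $\beta=1$. For $\beta<1$, it exceeds the minimax rate by exactly a factor of order $(\log N)^{\beta/(2\beta+2)}$. Under the noise condition we have found the optimal exponent, but we do not claim that the power of the logarithm in Theorem 7 is optimal. Like (1), our rates concern global minimizers. For the output of a local method such as successive linear programming, Theorem 3 adds twice the optimization error.

## A Proof of Proposition 2

We apply the KKT argument of Wu and Zhou (2005) and Huang, Shi and Suykens (2014) to the loss $\tilde\ell$. Write $s_{ij}=s_j(x_i)$ and $\tilde a_{ij}=\tilde a_j(x_i,y_i)$, and note that
$$g_j=\min\{2,[1-s_j(f-j\rho)]_+\}.$$
Let $I$ be the set of pairs $(i,j)$ with $s_{ij}(h_0(x_i)+b_0-j\rho_0)\ge-1$, and put $U=\frac2N\sum_{(i,j)\notin I}\tilde a_{ij}$. Consider the problem
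$$\min_{h,b,\rho,\xi}\ \frac\lambda2\|h\|_{\mathcal K}^2+\frac1N\sum_I\tilde a_{ij}\xi_{ij}$$
subject to $\rho\ge1$ and, for $(i,j)\in I$,
$$\xi_{ij}\ge0,\qquad\xi_{ij}\ge1-s_{ij}(h(x_i)+b-j\rho).$$

By orthogonal projection we may restrict $h$ to the span of the $\mathcal K(x_i,\cdot)$. This gives a feasible, finite dimensional, convex quadratic program that is bounded below. It has a solution $(\tilde h,\tilde b,\tilde\rho,\xi)$ (Frank and Wolfe 1956). Put $\Xi=\frac1N\sum_I\tilde a_{ij}\xi_{ij}$.

For $(h_0,b_0,\rho_0)$, the value $g_j(x_i)$ equals the smallest feasible slack on $I$ and equals $2$ off $I$. For the solution, $g_j(x_i)$ is at most $\xi_{ij}$ on $I$ and at most $2$ off $I$. Hence
$$\frac\lambda2\|\tilde h\|_{\mathcal K}^2+\Xi+U\le T,\qquad P_N\tilde\ell_{\tilde h+\tilde b,\tilde\rho}\le\Xi+U.\tag{4}$$

The constraints are affine, so the KKT conditions hold. The multipliers $\gamma_{ij}$ of the margin constraints satisfy $0\le\gamma_{ij}\le\tilde a_{ij}/N$ and
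$$\lambda\tilde h=\sum_I\gamma_{ij}s_{ij}\mathcal K(x_i,\cdot),\qquad\sum_I\gamma_{ij}s_{ij}=0,\qquad\sum_Ij\gamma_{ij}s_{ij}=\nu,$$
where $\nu\ge0$ is the multiplier of $\rho\ge1$.

If $\gamma_{ij}>0$, then $\tilde a_{ij}>0$, and so $s_{ij}=y_i$. Thus $\tilde h=\sum_i\alpha_iy_i\mathcal K(x_i,\cdot)$ with $\alpha_i=\lambda^{-1}\sum_{j:(i,j)\in I}\gamma_{ij}\ge0$, and $\tilde\Theta=(\alpha,\tilde b,\tilde\rho)$ is feasible. By complementary slackness,
$$\lambda\Omega(\tilde\Theta)=\sum_I\gamma_{ij}=\sum_I\gamma_{ij}\big(\xi_{ij}+s_{ij}(\tilde h(x_i)+\tilde b-j\tilde\rho)\big)\le\Xi+\lambda\|\tilde h\|_{\mathcal K}^2-\nu\tilde\rho.$$
Since $\nu\tilde\rho\ge0$, both claims now follow from (4). ∎

## B Proof of Proposition 4

We use two standard facts.

*Dimension.* Let $V\subseteq\mathbb R^n$ be a subspace of dimension at most $k+1$, and let $z\in\mathbb R^n$. Then $V+z$ and $\pi(V+z)$ have pseudo-dimension at most $k+1$. Consequently, for $0<\varepsilon\le1$,
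$$\log\mathcal N_2(\pi(V+z),\varepsilon)\le C(k+1)\log(3/\varepsilon)\tag{5}$$
(van der Vaart and Wellner 1996, Section 2.6).

*Sampling.* Let $M$ be an $n\times n$ matrix and let $\sum_i|\gamma_i|\le B$. Then $M\gamma$ is the mean of a random vector that equals $0$ or $\pm B$ times a column of $M$. The average of $m$ independent copies lies in a set of at most $(2n+1)^m$ vectors, and this set does not depend on $\gamma$.

In both parts we write $G=G_1+G_2$ with $\operatorname{rank}G_1\le k$, and let $V$ be spanned by $\mathbf 1$ and the range of $G_1$. We then find an $\varepsilon/2$-net $\mathcal Z$ for the vectors $G_2\gamma$. Since $\pi$ is 1-Lipschitz, it remains to cover $\pi(V+z)$ at radius $\varepsilon/2$ for each $z\in\mathcal Z$.

**Part (a).** Let $k=\lceil B\sqrt{\log n}/\varepsilon\rceil$. Let $G_1$ be the part of the spectral decomposition of $G$ that belongs to its $\min(k,n)$ largest eigenvalues. Since $\operatorname{tr}G\le n$, the eigenvalues of $G_2$ lie in $[0,n/k]$, and hence $G_2^2\preceq(n/k)G_2$. The $i$-th column of $G_2$ therefore has squared norm
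$$\frac1n(G_2^2)_{ii}\le\frac{(G_2)_{ii}}k\le\frac1k.$$

Put $m_0=4B^2/(k\varepsilon^2)$. If $m_0\le1$, then $\|G_2\gamma\|_2\le B/\sqrt k\le\varepsilon/2$, and we take $\mathcal Z=\{0\}$. Otherwise we sample $m=\lceil m_0\rceil\le2m_0$ copies. Their average has mean squared error at most $B^2/(km)\le\varepsilon^2/4$, so the possible averages form an $\varepsilon/2$-net. In both cases
$$\log|\mathcal Z|\le2m_0\log(2n+1)\le CB\sqrt{\log n}/\varepsilon.$$
Together with (5), this proves (a).

**Part (b).** We use a random low rank approximation of Johnson–Lindenstrauss type, as in Alon et al. (2013). Let $k\ge\log n$ and $G_1=\frac1k\sum_{l=1}^k\omega_l\omega_l^\top$, where the $\omega_l$ are independent centered Gaussian vectors with covariance $G$. Each entry of $G_2$ is an average of $k$ independent centered variables with sub-exponential norm at most $C$. By Bernstein's inequality, its absolute value exceeds $\tau$ with probability at most $2e^{-k\min(\tau^2,\tau)/C}$. By a union bound, some realization has all entries of $G_2$ bounded by $\tau=C_1\sqrt{\log n/k}$, where $C_1\ge1$ is absolute. Fix this realization.

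Now sample $m=k$ copies. By Hoeffding's inequality, their average is within $2B\tau\sqrt{\log n/k}=2C_1B\log n/k$ of $G_2\gamma$ in every coordinate, with probability at least $1-2/n>0$. Taking $k=\lceil4C_1B\log n/\varepsilon\rceil$ gives an $\varepsilon/2$-net $\mathcal Z$ with $|\mathcal Z|\le(2n+1)^k$.

Fix $z\in\mathcal Z$. For $v\in V$, record the indicators $\mathbb I\{v_i+z_i>l\varepsilon/2\}$ for all $i$ and all integers $|l|\le2/\varepsilon$. There are at most $5n^2$ indicators. By the pseudo-dimension bound and Sauer's lemma, they form at most $(5n^2+1)^{k+1}$ patterns. If $v$ and $v'$ have the same pattern, then $\|\pi(v+z)-\pi(v'+z)\|_\infty\le\varepsilon/2$. Thus $\log\mathcal N_\infty(\mathcal F,\varepsilon)\le Ck\log n$. ∎

## C Proof of Proposition 5

Fix measurable functions $a(x,y)\in[-1,1]$ and $s(x)\in\{\pm1\}$, and let $B\ge1$. Let $\mathcal G(S)$ be the class of functions
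$$g=1-s\,\pi\Big(\sum_i\gamma_i\mathcal K(x_i,\cdot)+b\Big),\qquad\sum_i|\gamma_i|\le B,\quad b\in\mathbb R.$$
Put $\Lambda=B\log^3N+t$. We show that each of the following fails with probability at most $Ce^{-t}$:
$$|(P_N-P)(ag)|\le C\sqrt{(B\sqrt{\log N}+t)/N}\quad\text{for all }g\in\mathcal G(S),\tag{6}$$
$$|(P_N-P)(ag)|\le uPg+C\Lambda/(uN)\quad\text{for all }g\in\mathcal G(S),\tag{7}$$
$$|(P_N-P)(ag)|\le C\sqrt{(B+t)/N}\quad\text{for all }g=1-s\pi(h+b),\ \|h\|_{\mathcal K}^2\le B,\ b\in\mathbb R.\tag{8}$$

These imply the proposition. Apply them to the four pairs $(a_j,s_j)$ and $(\tilde a_j,s_j)$ and to every integer $B\ge1$, with $t+B+C$ in place of $t$, and take a union bound. For a given $\Theta$, absorb $-j\rho$ into the offset and use $B=\lfloor\Omega(\Theta)\rfloor+1$. In (8), use $B=\lfloor\|h\|_{\mathcal K}^2\rfloor+1$ instead.

**Step 1: the bound (8).** Here $\|h\|_\infty\le\sqrt B$, so requiring $|b|\le\sqrt B+1$ does not change the class. The functions $h+b$ then have Rademacher complexity at most $C\sqrt{B/N}$. The contraction inequality and the Rademacher bound for uniformly bounded classes (Bartlett and Mendelson 2002) give (8).

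**Step 2: a double sample.** Since $\mathcal G(S)$ depends on $S$, we symmetrize over the class generated by a double sample, as in Cannon et al. (2002). Let $S'$ be an independent copy of $S$, with empirical mean $P_N'$. Let $\mathcal G\supseteq\mathcal G(S)$ be the class defined in the same way from all $n=2N$ points.

Exchanging the $i$-th examples of $S$ and $S'$ preserves their joint law, the class $\mathcal G$, and the measure $P_N+P_N'$. To bound $(P_N-P_N')(ag)$ over $\mathcal G$, we may therefore fix both samples and bound
$$Z(g)=\frac1N\sum_{i=1}^N\sigma_i\big[(ag)(x_i,y_i)-(ag)(x_i',y_i')\big]$$
for independent uniform signs $\sigma_i$.

Identify $g$ with its vector of values in $\mathbb R^n$. Then $\mathcal G$ is isometric, in both norms, to the set $\mathcal F$ of Proposition 4 for the Gram matrix of the $n$ points. The functional $Z$ is linear, and
$$\mathbb E_\sigma e^{\nu Z(z)}\le e^{2\nu^2\|z\|_2^2/N}\qquad(z\in\mathbb R^n,\ \nu\in\mathbb R).\tag{9}$$

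By (9), Dudley's tail bound for sub-Gaussian processes (Vershynin 2018, Theorem 8.1.6) applies to the increments of $Z$. We combine it with the tail bound for one fixed element of $\mathcal G$. Except with probability $Ce^{-t}$,
$$\sup_{g\in\mathcal G}|Z(g)|\le\frac C{\sqrt N}\Big(\int_0^1\sqrt{\log\mathcal N_2(\mathcal G,\varepsilon)}\,\mathrm d\varepsilon+\sqrt t\Big)\le C\sqrt{\frac{B\sqrt{\log N}+t}N}.\tag{10}$$
The last step uses Proposition 4(a).

**Step 3: a relative bound on the double sample.** We chain with an offset, in the manner of Liang, Rakhlin and Sridharan (2015). Let $v=u/12$, $L=\lceil\log_2N\rceil$, and $\varepsilon_l=2^{-l}$ for $0\le l\le L$. Note that $\varepsilon_L\ge1/n$.

For $g\in\mathcal G$, let $\bar g^l$ be a nearest point of a fixed minimal $\varepsilon_l$-cover in the maximum norm. Put $g^l=[\bar g^l-\varepsilon_l]_+$ and $g^{-1}=0$. Coordinatewise, $[g-2\varepsilon_l]_+\le g^l\le g$. Hence the increment $z^l=g^l-g^{l-1}$ satisfies $|z^l|\le\min(g,4\varepsilon_l)$. Summing separately over $4\varepsilon_l\le g$ and $4\varepsilon_l>g$ gives
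$$\sum_l(z^l)^2/\varepsilon_l\le8g+8g=16g.\tag{11}$$

By Proposition 4(b), $z^l$ takes at most $e^{H_l}$ values, where $H_l\le CB\log^2N/\varepsilon_l$. Apply the Chernoff bound from (9) with $\nu_l=vN/(16\varepsilon_l)$, and take a union bound. Except with probability $\sum_l2e^{-t-l}\le4e^{-t}$, all increments satisfy
$$|Z(z^l)|\le\frac{2\nu_l\|z^l\|_2^2}N+\frac{H_l+t+l}{\nu_l}.$$
Also $|Z(g-g^L)|\le4/N$. Summing over $l$ and using (11), we obtain
$$|Z(g)|\le v(P_Ng+P_N'g)+C\Lambda/(vN)\qquad\text{for all }g\in\mathcal G.\tag{12}$$

**Step 4: removing the second sample.** The bounds (10) and (12) hold with $(P_N-P_N')(ag)$ in place of $Z(g)$, except with probability $Ce^{-t}$ over $(S,S')$. Call $S$ *good* if they hold with conditional probability greater than $1/2$. By Markov's inequality, $S$ is good except with probability $Ce^{-t}$.

Fix a good $S$ and any $g\in\mathcal G(S)$. We have $P(ag)^2\le2Pg$. By the inequalities of Chebyshev and Markov,
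$$|(P_N'-P)(ag)|\le\sqrt{8Pg/N}\qquad\text{and}\qquad P_N'g\le4Pg$$
hold together with probability at least $1/2$. So some $S'$ satisfies these two inequalities as well as the double sample bounds. Since $Pg\le2$, this proves (6). Since $\sqrt{8Pg/N}\le vPg+2/(vN)$, it also proves
$$|(P_N-P)(ag)|\le vP_Ng+5vPg+C\Lambda/(vN).\tag{13}$$

Finally, apply (13) also with $a\equiv1$. As $v\le1/2$, this gives $P_Ng\le7Pg+C\Lambda/(vN)$. Substituting into (13) gives (7). ∎

## D Proofs of Theorems 6 and 7

Put $t=\log(4/\delta)$. In each case we combine Theorem 3, with $\zeta=0$, and one part of Proposition 5. The total failure probability is at most $2e^{-t}\le\delta$. The inequality $\mathcal E_d\le\mathcal E_{dr}$ is Proposition 1.

**Theorem 6.** We may assume $t\le N$, since otherwise the claim follows from $\mathcal E_{dr}\le2$. Then $t/N\le\sqrt{t/N}$. In all three cases $\mathcal A(\lambda)\le Cc_\beta\varepsilon_N$, so it remains to bound $\mathcal S$.

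(i) Proposition 5(a) and the inequality of arithmetic and geometric means give
$$\Delta\le\frac\lambda2(1+\Omega)+\frac{C\sqrt{\log N}}{\lambda N}+C\sqrt{t/N}.$$
Here $\sqrt{\log N}/(\lambda N)=\lambda^\beta=\varepsilon_N$ and $\lambda\le\varepsilon_N$. Hence $\mathcal S\le C\varepsilon_N+C\sqrt{t/N}$.

(ii) Proposition 5(c) and $\|h\|_{\mathcal K}\le\Omega$ give $\Delta\le C\Omega/\sqrt N+C\sqrt{t/N}$. Taking $C_0=2C$ yields $\mathcal S\le C\sqrt{t/N}$.

(iii) Proposition 5(c) gives $\Delta\le\frac\lambda2\|h\|_{\mathcal K}^2+C/(\lambda N)+C\sqrt{t/N}$, and $1/(\lambda N)=\varepsilon_N$. So the sample error for the enlarged penalty is at most $C\varepsilon_N+C\sqrt{t/N}$. The second part of Theorem 3 completes the proof. ∎

**Theorem 7.** Let $C_2$ be the constant in Proposition 5(b), and put $u=2C_2\log^3N/(\lambda N)$. Then $u^{q+1}=(2C_2)^{q+1}\lambda^\beta$, and $\lambda^\beta$ is the claimed rate. If $u>1$, the claim follows from $\mathcal E_{dr}\le2$.

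Suppose $u\le1$. Splitting according to whether $w_j>2u$ and using Assumption 2,
$$uPg_j\le\tfrac12P(w_jg_j)+2uc_q(2u)^q.$$
By Propositions 1 and 5(b),
$$\Delta\le\tfrac12\mathcal E_{dr}+2^{q+2}c_qu^{q+1}+\tfrac\lambda2(1+\Omega+t).$$
Thus $\mathcal S\le2^{q+2}c_qu^{q+1}+\lambda t$. Since $1/N\le C\lambda$ and $\lambda\le C\lambda^\beta$, Theorem 3 gives $\mathcal E_{dr}(\hat\Theta)\le\tilde c\,t\lambda^\beta$. ∎

## E Proof of Theorem 8

We use Assouad's method, as in Audibert and Tsybakov (2007). Put
$$a=\min\{d/8,\,1/2-d\},\qquad u=aN^{-\beta/(q+1+\beta)},\qquad m=\lfloor u^{-(q+1)(1-\beta)/\beta}\rfloor\ge1.$$
Choose $z_0,\dots,z_m\in\mathbb R$ so far apart that their Gram matrix has smallest eigenvalue at least $1/2$. For $\sigma\in\{\pm1\}^m$, define $\mathcal D_\sigma$ as follows. Each $z_l$ with $l\ge1$ has mass $u^q/m$ and $\eta(z_l)=1-d+\sigma_lu$. The remaining mass is at $z_0$, where $\eta=1/2$.

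**The assumptions.** On the support, $w_-\ge1/2-d$. Also $w_+=u$ on a set of mass $u^q$, and $w_+=1/2-d$ at $z_0$. So Assumption 2 holds.

Take $b=0$ and $\rho=1$. The function $h=0$ has $\mathcal E_{dr}\le2u^{q+1}$. The minimum norm function with $h(z_0)=0$ and $h(z_l)=1+\sigma_l$ has $\mathcal E_{dr}=0$ and $\|h\|_{\mathcal K}^2\le8m$. Hence
$$\mathcal A(\lambda)\le\min\{4\lambda m,2u^{q+1}\}\le4(\lambda m)^\beta u^{(q+1)(1-\beta)}\le4\lambda^\beta.$$

**The risk.** Let $\sigma$ and $\sigma'$ differ only in coordinate $l$. Since $\eta\in[1/2,1-d/2]$, the two label distributions at $z_l$ have Kullback–Leibler divergence at most $16u^2/d$. The two sample distributions therefore have divergence at most
$$\frac{16Nu^{q+2}}{dm}\le\frac{32Nu^{(q+1+\beta)/\beta}}d\le\frac{32a^2}d\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. For uniformly random $\sigma$, every rule thus has $r_+(z_l)\ne\sigma_l$ with probability at least $1/4$. By Proposition 1, the average of $\mathbb E\,\mathcal E_d$ over $\sigma$ is at least $u^{q+1}/4$. ∎

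## F Proof of Theorem 9

The distribution has one part on which a large $\lambda$ underfits and another on which a small $\lambda$ overfits. A third part, of very small mass, supplies kernel functions that make overfitting cheaper by a factor of order $\sqrt{\log N}$. Throughout, $N$ is sufficiently large.

**Step 1: construction.** Let $\mathcal X$ be the set of nonempty finite subsets of $\mathbb N$, with
$$\mathcal K(x,x')=\frac{|x\cap x'|}{\sqrt{|x|\,|x'|}}.$$
This is the inner product of normalized indicator vectors. Since $\mathcal X$ is countable, it can be identified with $\mathbb N$, on which every kernel is continuous.

Put $\varepsilon=(\sqrt{\log N}/N)^{\beta/(\beta+1)}$ and
$$k=\lfloor\tfrac12\log_2(1/\varepsilon)\rfloor,\qquad m_1=2\lfloor\varepsilon^{1-1/\beta}/2\rfloor,\qquad m_2=k\lceil N\varepsilon^2/k\rceil.$$
As $\beta<1$, the number $m_1$ grows polynomially in $N$. Also $k$ is of order $\log N$, and
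$$m_2\sim N\varepsilon^2\sim m_1\sqrt{\log N}.$$
Consequently, for a constant $C_3$ depending only on $\beta$,
$$2m_1+2m_2/\sqrt k\le C_3m_1.\tag{14}$$

Let $\kappa\in(0,1)$ be a constant, to be fixed in Step 4. The support of $\mathcal D_N$ has three parts, and mass is spread uniformly within each.

- $U_1$ consists of $m_1$ singletons and has mass $1/2-\varepsilon/\log N\ge1/4$. On half of them $\eta=1-d+\kappa\varepsilon$, and on the other half $\eta=1-d-\kappa\varepsilon$.
- $U_2$ consists of $m_2$ other singletons and has mass $1/2$, with $\eta=1-d-\varepsilon$. Their elements are divided into $m_2/k$ blocks of size $k$.
- $U_3$ consists of all sets of size at least two that lie within one block. It has mass $\varepsilon/\log N$, with $\eta=1/2$.

To check Assumption 1, take $b=0$ and $\rho=1$. The function $h=0$ has $\mathcal E_{dr}\le\varepsilon$. The function $h=2\sum_x\mathcal K(x,\cdot)$, summed over the points of $U_1$ with $\eta>1-d$, has $\mathcal E_{dr}=0$ and $\|h\|_{\mathcal K}^2=2m_1$. Thus
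$$\mathcal A(\lambda)\le\min\{\lambda m_1,\varepsilon\}\le(\lambda m_1)^\beta\varepsilon^{1-\beta}\le\lambda^\beta.$$

**Step 2: a typical sample.** Let $M_j(x)=\frac1N\sum_i\mathbb I\{x_i=x\}(\bar y_i-\theta_j)$. By (3), $J$ equals $\lambda\Omega+D$ up to a term independent of $\Theta$, where
$$D(\Theta)=\sum_x\sum_j\Big(|M_j(x)|-M_j(x)\,\pi(f(x)-j\rho)\Big).$$
Every summand of $D$ is nonnegative. We claim that the following events hold with probability tending to one, for some $c_0\in(0,1)$ depending only on $d$.

1. Every support point occurs in $S$ with label $+1$.
2. $M_-(x)\ge0$ for all $x\in U_1\cup U_2$.
3. At most $\kappa\varepsilon N$ examples lie in $U_3$.
4. $\sum_{x\in U_1}|M_+(x)|\le\kappa\varepsilon$.
5. $Y:=\sum_{x\in U_2}\min\{[M_+(x)]_+,\ \varepsilon/m_2\}\ge c_0\varepsilon$.

We have $|U_3|\le m_22^k\le m_2\varepsilon^{-1/2}$. So the support has polynomial size, and the mass $p_x$ of each support point satisfies $Np_x\ge\varepsilon^{-1/2}/(2\log N)$, which grows polynomially. Also $\eta\ge1/2$ on the support. Event 1 fails at $x$ with probability at most $e^{-Np_x/2}$. By Bernstein's inequality, event 2 fails at $x$ with probability at most $e^{-(1/2-d)^2Np_x/C}$. A union bound gives both events. Event 3 follows from Markov's inequality.

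For event 4, we have $\sum_{x\in U_1}|\mathbb EM_+(x)|\le\kappa\varepsilon/2$ and
$$\mathbb E\sum_{x\in U_1}|M_+(x)-\mathbb EM_+(x)|\le\sqrt{m_1/N}=o(\varepsilon).$$
Markov's inequality applies again.

For event 5, fix $x\in U_2$. The variable $m_2M_+(x)/\varepsilon$ is a sum of $N$ i.i.d. terms, each bounded by $m_2/(N\varepsilon)\to0$. Its mean is $-1/2$, and its variance tends to $d(1-d)/2$. By Lindeberg's central limit theorem, it is at least $1$ with probability at least $2c_0$, for a constant $c_0=c_0(d)>0$. Hence $\mathbb EY\ge2c_0\varepsilon$. Changing one example changes $Y$ by at most $2/N$, and $N\varepsilon^2\to\infty$. McDiarmid's inequality now gives event 5.

From here on, fix a sample satisfying events 1–5. Let $\hat\Theta$ minimize $J$, and let $f$, $b$ and $\rho$ be its function, offset and width.

**Step 3: the case $\lambda\ge4\kappa\varepsilon/m_1$.** By event 4, at least $3m_1/4$ points $x\in U_1$ have $|M_+(x)|<\lambda$. Fix such an $x$. It is orthogonal to all other support points, so $f(x)-b=\sum_{i:x_i=x}\alpha_iy_i$.

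By scaling these coefficients down, we can move $f(x)$ to any value $z\ne f(x)$ in the closed interval between $b$ and $f(x)$, without changing $f$ at other support points. This has three effects:

- The penalty decreases by at least $\lambda|f(x)-z|$.
- The summand $(x,+)$ of $D$ increases by less than $\lambda|f(x)-z|$.
- If $z\ge0$, then $\pi(z+\rho)=1$, and the summand $(x,-)$ becomes zero by event 2.

Since $\hat\Theta$ is a minimizer, no such $z\ge0$ exists.

If $b>\rho$, considering $z=b$ shows that $f(x)=b>\rho$. If $b\le\rho$, considering $z=\rho$ shows that $f(x)\le\rho$. So $r_+$ takes a single value on at least $3m_1/4$ points of $U_1$, and it is wrong on at least $m_1/4$ of them. Proposition 1 gives $\mathcal E_d(\hat\Theta)\ge\kappa\varepsilon/16$.

**Step 4: the case $\lambda<4\kappa\varepsilon/m_1$.** We build a feasible competitor with offset $0$ and width $1$, using event 1. For each $x\in U_1$ with $M_+(x)>0$, put coefficient $2$ on one positive example at $x$. For each block, let $A$ be the set of its elements $l$ with $M_+(\{l\})>0$. If $A$ is nonempty, then $A\in U_2\cup U_3$, and we put coefficient $2\sqrt{|A|}$ on one positive example at $A$.

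On $U_1\cup U_2$, the competitor equals $2\,\mathbb I\{M_+>0\}$. By event 2, all its summands of $D$ vanish there. By event 3 and the identity $\sum_j|\bar y-\theta_j|=1$, its summands on $U_3$ total at most $2\kappa\varepsilon$. By (14), its coefficients sum to at most $C_3m_1$.

Fix $\kappa=c_0/(8C_3+4)$. Since $\hat\Theta$ minimizes $\lambda\Omega+D$,
$$D(\hat\Theta)\le(4C_3+2)\kappa\varepsilon=c_0\varepsilon/2.$$
Let $W=\{x\in U_2:f(x)>\rho\}$. For $x\in U_2\setminus W$ we have $\pi(f(x)-\rho)\le0$, so the summand $(x,+)$ of $D(\hat\Theta)$ is at least $[M_+(x)]_+$. By event 5,
$$c_0\varepsilon\le Y\le|W|\varepsilon/m_2+c_0\varepsilon/2.$$
Hence $|W|\ge c_0m_2/2$. Every point of $W$ has mass $1/(2m_2)$, weight $w_+=\varepsilon$, and $r_+\ne s_+$. Proposition 1 gives $\mathcal E_d(\hat\Theta)\ge c_0\varepsilon/4$.

Events 1–5 do not involve $\lambda$, and Steps 3 and 4 cover all $\lambda>0$. The theorem follows with $c=\kappa/16$. ∎
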